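# Sequence contracts for modular safety synthesis under order-preserving delays: termination and completeness up to a margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies safety synthesis for a finite library of Lipschitz, control-affine subsystems with compact safe regions. One local controller is sought per subsystem type. It must work in every network assembled from the library, for all start times and all order-preserving link delays. We introduce sequence contracts, which forbid finitely many ordered patterns of link values, and a scheme that negotiates them. For every tolerance $\varepsilon\in(0,1]$ the scheme terminates, with one of two outcomes. It returns a contract and controllers that keep all these networks safe with tolerance $\varepsilon/(40L)$, where $L$ is a Lipschitz constant. Or it returns a finite network on which every choice of local controllers, with any amount of memory, fails at tolerance $\varepsilon$. Robust modular safety is therefore equivalent to the existence of a sequence contract, and for semialgebraic data it is decidable up to this margin. For fixed feedback laws we also decide, up to the same margin, the safety of a single network under order-preserving delays. No stability, monotonicity or small-gain assumption is used.

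## I. Introduction

A control system is safe if its state never leaves a prescribed region. Barrier functions certify this property [1], [2], but they are hard to compute in high dimension. Assume-guarantee contracts split the task: each subsystem promises some behavior provided that its neighbors keep their own promises [3].

For continuous systems, a common promise is that a signal stays in a set. Such invariance contracts have been computed by matrix inequalities [4] and by small-gain-type iterations [5]. Invariance of a *given* product set was recently shown to be equivalent to local invariance, under a regularity condition on the sets [6]. Tan, Papachristodoulou and Dimarogonas [7] let subsystems with known feedback laws negotiate invariance contracts. They study completeness for acyclic and for homogeneous interconnections and leave general graphs open. Their completeness is relative to a family of contracts, and they point out that a failed negotiation does not show that anything is unsafe.

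One would like a negotiation that always ends and whose failure proves that no controller works. The local conditions of an invariance contract are unaffected when links are delayed, when subsystems start late, or when a neighbor is replaced by a copy. So the natural target is *modular* safety: safety of every network that can be assembled from the same subsystems, under such timing uncertainty. Invariance contracts miss this target when links deliver their values in order, because a set cannot say that one value never follows another (Section IV-A).

In formal methods, contracts with memory are standard, but completeness is hard to obtain. Distributed synthesis is undecidable for synchronous finite-state systems [8], and so is verification for all network sizes in general [9]. The negotiation of automaton contracts in [10] is sound but not complete.

In this work we show that order-preserving delays make a terminating and complete negotiation possible, up to a robustness margin, for Lipschitz control-affine subsystems with compact safe regions. The controllers are synthesized together with the contract. A subsystem that cannot meet its obligations asks its suppliers to exclude one finite pattern of output values. Such requests cannot go on forever. If all of them fail, the failures assemble into a counterexample for any choice of local controllers (Theorem 1). In particular, finitely many forbidden patterns always suffice to certify robust modular safety (Corollary 1). To our knowledge, no earlier contract scheme for nonlinear systems has these properties.

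Several ingredients are borrowed. Termination rests on Higman's lemma [11], which was applied to lossy channel systems in [12], to games on them in [13], and to acyclic networks of pushdown systems in [14]. Theorem 2 uses the backward search of [12]. The passage between continuous and finite models is Krasovskii and Subbotin's control with a guide [15], and trading exactness for a margin follows [16]. The contributions are the contract class, the negotiation with its converse against all local controllers, and the reduction that handles continuous-time links with unbounded delays.

## II. Notation and Preliminaries

*Notation:* $|\cdot|$ is the Euclidean norm. For a tuple of link values, $|w|=\max_k|w_k|$. The set $Q\ominus\varepsilon$ consists of the points whose closed $\varepsilon$-ball lies in $Q$. Signals are Borel measurable.

A *word* is a nonempty finite sequence of points of $\mathbb R^m$. A signal $y$, in continuous or discrete time, *shows* the word $a_1\cdots a_n$ *within* $r$ if there are times $t_1\le\dots\le t_n$ with $|y(t_l)-a_l|\le r$ for all $l$.

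We use **Higman's lemma** [11]: in every infinite sequence of words over a finite alphabet, some word is a subsequence of a later one. The same holds for tuples of words of a fixed arity, compared componentwise.

### A. Systems and interconnections

**Definition 1 (Library).** A library consists of finitely many subsystem types $G_i$, $i\in\mathcal I$, and finitely many link classes. Type $G_i$ has $\kappa_i\ge0$ input ports, of classes $c_{i,1},\dots,c_{i,\kappa_i}$, and one output, of class $c_i$. Every class is the output class of some type. The dynamics are

$$\dot x=F_i(x,w,d,u)+v,\qquad F_i=f_i(x,w,d)+g_i(x,w)u,\qquad y=o_i(x).\tag{1}$$

Here $w_1,\dots,w_{\kappa_i}\in\mathbb R^m$ are the port signals, $y\in\mathbb R^m$ is the output, $u\in U_i$ is the control, $d\in D_i$ is a disturbance, and $v$ is a small model error. The type has an initial set $X_i^0$ and a safe region $Q_i\supseteq X_i^0$.

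**Assumption 1.**

1. The sets $U_i,D_i,X_i^0,Q_i$ are nonempty and compact, and $U_i$ is convex.
2. $F_i$ is continuous and $g_i$ is Lipschitz. There are constants $L,M\ge1$ such that $|F_i|\le M$, $o_i$ is $L$-Lipschitz, and
$$|F_i(x,w,d,u)-F_i(x',w',d,u)|\le L(|x-x'|+|w-w'|).$$

Only the behavior near the safe regions matters. Locally Lipschitz data can therefore be brought into this form by composing them with retractions onto large balls. We call the library *semialgebraic* if its sets and maps are semialgebraic over $\mathbb Q$ and rational $L,M$ are given. We fix a closed ball $\mathcal B\subset\mathbb R^m$ containing all points within distance $1$ of any $o_i(Q_i)$.

A *local controller* for $G_i$ maps an initial state and signals $(w,d,v)$ to a control signal with values in $U_i$. The only requirement is causality: signals that agree on $[0,t)$ give controls that agree almost everywhere on $[0,t)$. Such a controller can reconstruct its own state, and it may have unlimited memory.

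**Definition 2 (Networks and runs).** A *network* is a finite set of nodes, each a copy of some type. Every port is wired to a node, its *parent*, whose output has the class of that port. Cycles, self-loops and shared parents are allowed. Given one local controller per type, a *run with tolerance* $\varepsilon$ is a solution of the following form.

1. Each node has an initial state within $\varepsilon$ of its initial set. It keeps this state until its start time, which may be any element of $[0,\infty]$.
2. From its start time on, the node follows (1) under the controller of its type, with $|v|\le\varepsilon$. The controller counts time from that start.
3. A port with parent $\nu$ receives
$$w_k(t)=y_\nu(\theta(t))+e(t),\qquad |e(t)|\le\varepsilon,\tag{2}$$
where $\theta$ is nondecreasing and $0\le\theta(t)\le t$. Each port has its own $\theta$ and $e$.

The network is *$\varepsilon$-safe* if, in every such run, each node of type $i$ stays in $Q_i\ominus\varepsilon$.

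Model (2) includes the undelayed link, constant delays, and absolutely continuous delays with $\dot\tau\le1$. It also includes sample-and-hold links that drop packets but do not reorder them.

### B. Sequence contracts

**Definition 3.** A *sequence contract* $(\Phi,\eta)$ consists of a number $\eta\in(0,1/2]$ and, for each class $c$, a finite set $\Phi_c$ of forbidden words. Type $G_i$, with a given controller, *satisfies* the contract if (A) implies (G) for every $T\ge0$ and every solution of (1) on $[0,T]$ that starts within $\eta$ of $X_i^0$ and has $|v|\le\eta$:

- **(A)** On $[0,T)$, each $w_k$ takes values in $\mathcal B$ and shows no word of $\Phi_{c_{i,k}}$ within $\eta$.
- **(G)** On $[0,T]$, the state lies in $Q_i\ominus\eta$ and $y$ shows no word of $\Phi_{c_i}$ within $3\eta$.

If all words have length one, this is an invariance contract. Contract compatibility is built in, since the two ends of a link refer to the same set $\Phi_c$.

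**Lemma 1 (Compositional reasoning).** If every type satisfies $(\Phi,\eta)$, then every network is $\eta$-safe.

*Proof.* Consider a run with tolerance $\eta$. By the case $T=0$ of Definition 3, every node satisfies (G) until it starts. Let $t^*$ be the supremum of the times $t$ such that all nodes satisfy (G) on $[0,t]$.

Since $\theta$ is nondecreasing, a word shown by a port within $\eta$ is shown by its parent within $2\eta$. So (A) holds on $[0,t^*)$, and hence (G) holds on $[0,t^*]$.

Suppose the run continues past $t^*$. Choose $\delta>0$ such that all outputs vary by at most $\eta$ on $[t^*,t^*+\delta]$. On $[0,t^*+\delta)$, the port signals lie within $2\eta\le1$ of the sets $o_i(Q_i)$, hence in $\mathcal B$. A word that one of them shows within $\eta$ is shown by its parent within $3\eta$ on $[0,t^*]$, so that word is not forbidden. Thus (A) holds on $[0,t^*+\delta)$, and (G) holds on $[0,t^*+\delta]$. This contradicts the definition of $t^*$. ∎

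### C. Problem formulation

We consider two problems, each up to a margin in the tolerance.

- **(P1)** Find one local controller per type that makes every network safe, or prove that no such controllers exist.
- **(P2)** Given fixed feedback laws and one network, decide whether that network is safe.

## III. Proposed Solutions

Fix $\varepsilon\in(0,1]$ and put

$$\eta=\frac{\varepsilon}{40L},\qquad h=\frac{\eta\varepsilon}{80M^2}.$$

Time is divided into *slots* of length $h$. We first reduce the local contract problem to a finite game and then negotiate the contract.

### A. Local games and controller construction

We drop the index $i$ where possible. Choose the following objects.

- A finite alphabet $\mathcal A\subset\mathcal B$, the same for all types, such that every point of $\mathcal B$ is within $\eta$ of a letter.
- A lattice in the state space and a rounding map $[\cdot]$ onto it, with $|[x]-x|\le h^2$.
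- Finite sets $\hat D\subseteq D$ and $\hat U\subseteq U$. Each $d\in D$ has a substitute in $\hat D$, and each $u\in U$ has one in $\hat U$, that changes $F$ by at most $h$. This is required for all $x\in Q$, all $w\in\mathcal B^\kappa$ and all values of the remaining argument.
- A finite set $\hat V$ of vectors of norm at most $\varepsilon/2$, with $\max_{\hat v\in\hat V}\langle p,\hat v\rangle\ge\varepsilon|p|/4$ for all $p$.

A *move* is a triple $(\alpha,\hat d,\hat v)\in\mathcal A^\kappa\times\hat D\times\hat V$, and a *reply* is an element $\hat u\in\hat U$. Together they take a lattice point $z$, called the *guide*, to

$$z'=\big[z+h\big(F(z,\alpha,\hat d,\hat u)+\hat v\big)\big].\tag{3}$$

Fix $\mu>0$ with $\mu|u|^2\le h$ on $U$. On a slot $[0,h)$, with $p=x(0)-z$, the *aiming law* is

$$u(t)=\arg\min_{u\in U}\ \big\{\langle p,g(z,w(t))u\rangle+\mu|u|^2\big\}.\tag{4}$$

This is the projection of $-g(z,w(t))^\top p/(2\mu)$ onto $U$, so it is Lipschitz in $w(t)$.

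A delayed link can compress a long history into one slot, so a port signal may visit many letters during that slot. The next lemma shows that one of them is enough to update the guide.

**Lemma 2 (One slot).** Let $z\in Q\ominus\frac\varepsilon2$ be a lattice point.

**(a)** Suppose that $|x(0)-z|\le\eta$, that $|v|\le\eta$, that the port signals lie in $\mathcal B$, and that $u$ is given by (4). Then there is a move such that $|\alpha-w(t^*)|\le\eta$ for some $t^*\in[0,h)$ and $|x(h)-z'|\le\eta$ for every reply. The move depends only on $z$, on $x(0)$, and on the set of tuples obtained by rounding $w(t)$, $t\in[0,h)$, to nearest letters.

**(b)** Suppose that $|x(0)-z|\le h\varepsilon/2$, and let $(\alpha,\hat d,\hat v)$ be a move. There is a constant $v$ with $|v|\le\varepsilon$ such that, under $w=\alpha$, $d=\hat d$ and any control signal, some reply gives $|x(h)-z'|\le h\varepsilon/2$.

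*Proof.* (a) Since $|\dot x|\le2M$,

$$|x(t)-z|\le\eta+2Mh\le2\eta\qquad\text{on }[0,h].\tag{5}$$

Let $H(w,d)=\min_{u\in U}\langle p,F(z,w,d,u)\rangle$. Choose $(\alpha,\hat d)$ to maximize $H$, where $\alpha$ ranges over the rounded tuples that occur in the slot and $\hat d$ ranges over $\hat D$. Choose $\hat v$ with $\langle p,\hat v\rangle\ge\varepsilon|p|/4$.

By (4) and (5), for almost all $t$,

$$\begin{aligned}\langle p,\dot x(t)\rangle&\le H(w(t),d(t))+h+(2L\eta+\eta)|p|\\&\le H(\alpha,\hat d)+h+(3L\eta+\eta+h)|p|.\end{aligned}$$

For every reply, (3) gives

$$\langle p,z'-z\rangle\ge hH(\alpha,\hat d)+h\varepsilon|p|/4-h^2|p|.$$

Let $q=(x(h)-x(0))-(z'-z)$, so that $x(h)-z'=p+q$. Since $3L\eta+\eta\le\varepsilon/10$ and $2h\le\varepsilon/40$, we obtain

$$\langle p,q\rangle\le h^2-h\varepsilon|p|/8.$$

Also $|q|\le4Mh$. Hence

$$|p+q|^2\le|p|^2-h\varepsilon|p|/4+18M^2h^2.$$

If $|p|\ge72M^2h/\varepsilon$, this gives $|p+q|\le|p|\le\eta$. Otherwise $|p+q|\le76M^2h/\varepsilon\le\eta$.

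(b) Take $v=\hat v-(x(0)-z)/h$, so that $|v|\le\varepsilon$. Then

$$x(h)=z+h\hat v+\int_0^hF(x(t),\alpha,\hat d,u(t))\,dt,$$

and $|x(t)-z|\le3Mh$ on the slot. The mean $\bar u$ of the control lies in $U$. Since $F$ is affine in $u$, the integral is within $3LMh^2$ of $hF(z,\alpha,\hat d,\bar u)$. Reply with the substitute of $\bar u$. Then

$$|x(h)-z'|\le(3LM+2)h^2\le h\varepsilon/2.\qquad∎$$

Let $\Phi=(\Phi_c)$ be a family of finite sets of words over $\mathcal A$. The **local game** $\Gamma_i(\Phi)$ is played as follows.

- The environment chooses a lattice point $z_0$ within $2\eta$ of $X_i^0$.
- The environment then makes moves and the controller replies. This produces $z_1,z_2,\dots$ by (3).
- A move is *legal* if, after it, the sequence of letters played on each port $k$ shows no word of $\Phi_{c_{i,k}}$ within $0$. Only legal moves are allowed.
- The environment wins as soon as $z_n\notin Q_i\ominus\frac\varepsilon2$, or $o_i(z_0),\dots,o_i(z_n)$ shows a word of $\Phi_{c_i}$ within $\varepsilon/4$. The controller wins all other plays.

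To track whether a sequence shows a given word, it suffices to store the length of the longest prefix shown so far. So $\Gamma_i(\Phi)$ is a safety game with finitely many positions. The usual backward iteration yields either a positional winning strategy for the controller, or a strategy with which the environment wins in a bounded number of moves.

**Proposition 1.**

1. If the controller wins $\Gamma_i(\Phi)$, then $G_i$ satisfies $(\Phi,\eta)$ under a controller whose memory is a finite automaton together with the latest sample of the state.
2. Fix a strategy with which the environment wins $\Gamma_i(\Phi)$. For every local controller there are a play of this strategy, of some length $n$, and a solution of (1) on $[0,nh]$ with the following properties. The solution starts at $z_0$ and has $|v|\le\varepsilon$. Its port signals equal the played letters on successive slots. Either $x(nh)\notin Q_i\ominus\varepsilon$, or $y$ shows a word of $\Phi_{c_i}$ within $\varepsilon$.

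*Proof.* 1) Put $z_0=[x(0)]$, which is within $2\eta$ of $X_i^0$. In each slot, apply (4). At the end of the slot, take the move of Lemma 2(a), reply by the winning strategy, and update the guide. If the move is illegal, leave the game position unchanged.

Suppose (A) holds on $[0,T)$. On each port, the letters played in completed slots are within $\eta$ of the port signal at increasing times. All these moves are therefore legal. By induction, Lemma 2(a) and (5), the environment has not won and

$$|x(t)-z_{\lfloor t/h\rfloor}|\le2\eta\qquad\text{on }[0,T].$$

Since $3\eta\le\varepsilon/2$, the state lies in $Q_i\ominus\eta$. A word shown by $y$ within $3\eta$ is shown by the guide's outputs within $3\eta+2L\eta\le\varepsilon/4$, so it is not forbidden. Thus (G) holds.

2) Start at $x(0)=z_0$. In each slot, apply the environment's move with the constant $v$ of Lemma 2(b). By causality, the controller's signal on that slot is then determined. Answer the move with the reply of Lemma 2(b). This keeps $|x(lh)-z_l|\le h\varepsilon/2$ for every $l$, and the play ends in a win for the environment.

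If $z_n\notin Q_i\ominus\frac\varepsilon2$, then $x(nh)\notin Q_i\ominus\varepsilon$. If the guide's outputs show a forbidden word within $\varepsilon/4$, then $y$ shows it within $\varepsilon/4+Lh\varepsilon/2\le\varepsilon$. ∎

Under the controllers of part 1, a network is a retarded differential equation with a Lipschitz right-hand side between sampling instants. Its runs therefore exist, also when the delays are zero.

### B. Contract negotiation

#### 1) General case

The negotiation starts with no forbidden words. A type that loses its game names the input words that were used against it. It asks for one of them to be forbidden, and it tries another if that request leads to failure.

**Algorithm 1:** $\texttt{Negotiate}(\Phi)$

1. Solve $\Gamma_i(\Phi)$ for every type $i$.
2. If the controller wins all these games, return `True` with $\Phi$ and the winning strategies.
3. Otherwise, choose a type $i$ and a strategy with which the environment wins $\Gamma_i(\Phi)$ in a bounded number of moves.
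4. Let $\mathcal W$ be the finite set of pairs $(c_{i,k},\omega)$, where $\omega$ is the word played on port $k$ in a complete, nonempty play of this strategy.
5. For each $(c,\omega)\in\mathcal W$, call $\texttt{Negotiate}$ with $\omega$ added to $\Phi_c$. If a call returns `True`, return its result.
6. Return `False`.

The algorithm never refers to a particular network or to its size.

**Theorem 1.** Let Assumption 1 hold, let $\varepsilon\in(0,1]$, and call Algorithm 1 with all $\Phi_c$ empty.

1. The algorithm terminates. If the library is semialgebraic and $\varepsilon$ is rational, all its steps are effective.
2. If it returns `True`, every type satisfies the returned contract $(\Phi,\eta)$ under the controller of Proposition 1. Every network is then $\eta$-safe, where $\eta=\varepsilon/(40L)$.
3. If it returns `False`, it determines a finite network and a time $T$ with the following property. For every choice of one local controller per type, that network has a run with tolerance $\varepsilon$ in which some node of some type $i$ is outside $Q_i\ominus\varepsilon$ by time $T$.

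*Proof.* 1) Each call makes finitely many recursive calls. By König's lemma, it suffices to exclude an infinite chain of nested calls.

Along such a chain, infinitely many words would be added to one set $\Phi_c$. Each of them was played legally, so it contains no word already in $\Phi_c$ as a subsequence. This contradicts Higman's lemma.

For a semialgebraic library, the finite sets of Section III-A can be chosen with algebraic coordinates. Their defining conditions and the rules of the games are first-order statements over the reals, and so are decidable [17].

2) This follows from Proposition 1, part 1, and Lemma 1.

3) A *tree network* is a finite rooted tree of nodes. Each port of an inner node is wired to the root of its own subtree, and each leaf that has ports never starts. To complete the wiring, add one spare node of each type that never starts. Wire the remaining ports, including those of the spare nodes, to the spare nodes.

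We prove the following claim by induction on the finite recursion tree.

> If $\texttt{Negotiate}(\Phi)$ returns `False`, it determines a depth $\ell$ and a time $T$ with this property. For every choice of controllers, some tree network of depth at most $\ell$ has a run with tolerance $\varepsilon$ on $[0,T]$ in which
>
> (i) some node of some type $j$ is outside $Q_j\ominus\varepsilon$ at some time, or
>
> (ii) the root, of output class $c$, shows a word of $\Phi_c$ within $\varepsilon$.

Any run can be extended to later times by freezing every $\theta$ and $e$. All port signals are then constant, so each node has a solution under its controller. We may therefore enlarge $T$ freely.

Let $i$ and $\mathcal W$ be as in Steps 3 and 4, and let $n$ bound the number of moves of the chosen strategy. All recursive calls returned `False`. Let $\ell'$ and $T'$ be the largest depth and time that they determine, or $0$ if $\mathcal W$ is empty. Put $\ell=\ell'+1$ and $T=T'+nh$.

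Fix the controllers. For each $(c,\omega)\in\mathcal W$, the induction hypothesis gives a run of a tree network on $[0,T']$. If one of these runs satisfies (i), or satisfies (ii) for $\Phi$ itself, we are done. Otherwise, for every $(c,\omega)\in\mathcal W$, the root of the corresponding tree has class $c$ and shows $\omega$ within $\varepsilon$ by time $T'$.

Apply Proposition 1, part 2, to the controller of type $i$. This gives one play and one local solution. Take a new root of type $i$, with the initial state of that solution and with start time $T'$. If the play is empty, wire its ports to leaves that never start.

If the play is not empty, let $\omega_k=a_1\cdots a_r$ be the word played on port $k$. Then $(c_{i,k},\omega_k)\in\mathcal W$. Wire port $k$ to a separate copy of the tree that shows $\omega_k$. Let the root $\nu$ of that copy show it at times $t_1\le\dots\le t_r\le T'$. Set $\theta=0$ before time $T'$. On the $l$th slot after $T'$, set

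$$\theta(t)=t_l,\qquad e(t)=a_l-y_\nu(t_l).$$

This is admissible in (2), and the port receives exactly $a_l$.

The new root has the same initial state and the same signals as the local solution, so it reproduces that solution. Hence (i) or (ii) holds by time $T$. This proves the claim.

In the initial call no word is forbidden, so (i) must hold. There are finitely many tree networks of depth at most $\ell$. Their disjoint union is the required network. ∎

**Corollary 1 (Completeness of sequence contracts).** Under Assumption 1, the following statements are equivalent.

1. For some $\varepsilon>0$, there are local controllers, one per type, under which every network is $\varepsilon$-safe.
2. There are a sequence contract and local controllers under which every type satisfies it.

If they hold, the controllers can be chosen with the memory described in Proposition 1.

*Proof.* Lemma 1 shows that 2 implies 1. Suppose 1 holds. We may assume $\varepsilon\le1$, since $\varepsilon$-safety implies safety for every smaller tolerance. By Theorem 1, the algorithm terminates and cannot return `False`. ∎

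#### 2) Tree-like and homogeneous interconnections

In the following cases the counterexample lies in the network or family that one started with.

**Corollary 2.** Suppose Algorithm 1 returns `False`, and let $\ell$ be the depth in the proof of Theorem 1.

1. Suppose the library comes from one network, with each node given its own type and output class. If that network has no directed cycle and at most one directed path of links between any two nodes, then no local controllers make it $\varepsilon$-safe.
2. Suppose there is one class, at least one type without ports (a leader), and all other types have one port (followers). Then every choice of local controllers leaves some platoon of at most $\ell+2$ nodes not $\varepsilon$-safe.
3. Suppose there is a single type, with one port. Then no common local controller makes a directed ring of more than $\ell$ nodes $\varepsilon$-safe.

*Proof.* Use the tree network given by the claim, without its spare nodes. In case 1, two nodes of the same type in the tree would give a directed cycle or two paths to the root. So the tree embeds in the given network. In cases 2 and 3, the tree is a path of at most $\ell+1$ nodes. It embeds in the ring, or becomes a platoon once a leader is placed in front if necessary. In each case, let the nodes outside the tree never start. ∎

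#### 3) A single network

For a network with cycles or reconverging paths, the counterexample of Theorem 1 may contain several copies of one node. The next result treats the given network itself. Fixed feedback laws are absorbed into $f_i$, so each $U_i$ is a single point.

**Theorem 2.** Let Assumption 1 hold with every $U_i$ a single point, and let $\varepsilon\in(0,1]$. Fix a network, and consider only runs in which all nodes start at time $0$. There is a terminating procedure that either certifies that the network is $\eta$-safe or returns a run showing that it is not $\varepsilon$-safe. It is effective if the library is semialgebraic and $\varepsilon$ is rational.

*Proof.* We suppress the type indices. For each node $\nu$, let $S_\nu$ be the finite set of lattice points that are within $2\eta$ of $X^0$ or are successors (3) of lattice points in $Q\ominus\frac\varepsilon2$.

A *configuration* assigns a point $z_\nu\in S_\nu$ to each node and a *buffer* to each port. A buffer is a nonempty finite sequence over the set $S_\nu$ of the parent. A configuration is *initial* if every $z_\nu$ is within $2\eta$ of $X^0$ and each buffer consists of its parent's point alone. It is *bad* if some $z_\nu\notin Q\ominus\frac\varepsilon2$.

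From a configuration that is not bad, a *step* does the following.

1. At each port, select a buffer entry $z$, delete the entries before it, and choose a letter within $\varepsilon/4$ of $o(z)$.
2. Update each node by (3), using these letters and any $\hat d,\hat v$.
3. Append to each buffer the new point of its parent.

*Deciding reachability.* Say that one configuration is below another if their node points agree and each of its buffers is a subsequence of the corresponding buffer. The larger configuration can imitate a step of the smaller one by selecting the matching entries, and the order is preserved. Hence the set $R_n$ of configurations that can reach a bad one in at most $n$ steps is upward closed.

In $n$ steps, each port selects at most $n$ entries. So $R_n$ is the upward closure of its members whose buffers have length at most $\max\{n,1\}$. It can be found by finite enumeration, and the equality $R_{n+1}=R_n$ can be tested.

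This equality must occur. Otherwise, choose a configuration in each $R_{n+1}\setminus R_n$. By Higman's lemma one of them is below a later one, which contradicts upward closure. Once the equality holds, the sequence is constant. We can thus decide whether an initial configuration reaches a bad one.

*If one does,* realize its steps slot by slot with Lemma 2(b). When a port selects the point that its parent had at step $l$, put $\theta=lh$. These times are nondecreasing. The chosen letter is within $\varepsilon/4+Lh\varepsilon/2\le\varepsilon$ of the parent's actual output, so an admissible link error produces it exactly. The resulting run ends with some node outside $Q\ominus\varepsilon$.

*If none does,* take any run with tolerance $\eta$. Put $z_\nu^0=[x_\nu(0)]$ and construct guides $z_\nu^n$ by Lemma 2(a). Suppose that the guides have followed steps up to index $n$ and are within $\eta$ of the states at the sampling instants. Their configurations are not bad, and (5) holds up to time $(n+1)h$.

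The port signals in the next slot therefore lie in $\mathcal B$. For a port with parent $\nu$, the letter chosen by Lemma 2(a) is within $2\eta+2L\eta\le\varepsilon/4$ of

$$o\big(z_\nu^{\lfloor\theta(t^*)/h\rfloor}\big).$$

This index is at most $n$ and does not decrease from slot to slot. So the next update is again a step. By induction the guides stay in $Q\ominus\frac\varepsilon2$, and by (5) the states stay in $Q\ominus\eta$. ∎

**Remark 1 (Scope).** A negative answer concerns tolerance $\varepsilon$ and the delays in (2). It does not show that an undelayed network is unsafe. Between the tolerances $\eta$ and $\varepsilon$, either answer may occur. Theorem 1 excludes local controllers attached to types, and makes no claim about centralized ones. Both theorems prove termination, not efficiency. The related reachability problem for lossy channel systems has no primitive recursive time bound [18].

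**Remark 2 (Late starts).** Suppose that the feedback laws are fixed, $X_i^0=\{0\}$, $o_i(0)=0$, and $F_i$ vanishes at $x=0$, $w=0$ for some $d_0\in D_i$. Then the counterexample of Theorem 1 needs no late starts. All its initial states can be taken within $2\eta$ of $0$. A waiting node is held in place by $d=d_0$, by $\theta=0$, by link errors that make $w=0$, and by $v=-F_i$. These errors have norm at most $2L\eta\le\varepsilon$.

## IV. Examples

### A. Braking in a platoon: the order of values matters

Let $\varphi(s)=\min\{1,\max\{0,10s-4\}\}$ and $s^+=\max\{s,0\}$. There is one link class, which carries a braking level $y$. The leader obeys

$$\dot y=-y+\varphi(\max\{y,d\}),\qquad d\in[0,1],$$

with $X^0=\{0\}$ and $Q=[-1,2]$. A follower obeys

$$\dot y=-y+\varphi(\max\{y,w-0.3\}),\qquad\dot\zeta=-\zeta+10\,(y-0.5)^+(0.3-w)^+,$$

with $X^0=\{(0,0)\}$ and $Q=[-1,2]\times[-1,1]$. The state $\zeta$ records a conflict, in which the follower brakes while its predecessor appears not to.

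No invariance contract certifies even a leader with one follower. The leader's guarantee set must contain $[0,0.9]$, so the follower must accept every signal in this range. If $w$ stays at $0.9$ for a long time and then returns to $0$, then $y\to1$ and $\zeta\to1.5$, which is unsafe.

Now take $\eta=0.02$ and $\mathcal B=[-3,3]$. Forbid all two-letter words $ab$ with $a,b\in0.02\,\mathbb Z\cap\mathcal B$, $a\ge0.7$ and $b\le0.3$.

For both types, $y$ stays in $[-0.02,1.02]$, and once $y\ge0.5$ it remains so. Hence the output shows no forbidden word within $3\eta=0.06$.

For a follower, $y\le0.02$ until $w$ first reaches $0.7$. After that, (A) gives $w>0.3$. The product in the equation for $\zeta$ thus vanishes almost everywhere, and $|\zeta|\le0.02$.

Both types satisfy the contract. By Lemma 1, platoons of every length are $0.02$-safe under all order-preserving delays.

### B. A feedback loop: one network versus all networks

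Consider a single type with one port,

$$\dot y=-y+\zeta w,\qquad\dot\zeta=-\zeta,\qquad X^0=\{(1,4)\},\qquad Q=[-100,100]\times[-5,5].$$

Wire one node to itself and take tolerance $0.01$. Then $|\zeta(t)|\le4.01e^{-t}+0.01$. The running maximum $\bar y(t)=\max\{1,\sup_{s\le t}|y(s)|\}$ satisfies $\dot{\bar y}\le4.1e^{-t}\bar y$ almost everywhere, so $\bar y<62$. This network is $0.01$-safe, and the procedure of Theorem 2 certifies it when called with $\varepsilon=0.01$.

In contrast, a fresh node that receives a constant input $w>0$ has $y(1)=(1+4w)/e>(4/e)w$. Place twelve nodes in a chain behind one that never starts. Start them one time unit apart, each holding the value that its parent has just reached. The last node exceeds $(4/e)^{12}>100$. So Algorithm 1 returns `False` for every $\varepsilon$, and (P1) and (P2) have different answers for this subsystem.

## V. Conclusions

We introduced contracts that forbid finitely many ordered patterns of link values. For finite libraries of Lipschitz control-affine subsystems with compact safe regions, they characterize robust modular safety under arbitrary start times and order-preserving delays. Their negotiation always terminates. Up to a factor $40L$ in the tolerance, it either produces local controllers that work in every network or produces a finite network on which all local controllers fail. With fixed feedback laws, the safety of a single network under such delays is decidable up to the same factor for semialgebraic data. It remains open to identify classes of subsystems for which short words suffice, and to treat controllers that measure only part of their local state.
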